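# Service Scheduling with Quadratic Waiting Costs Is PSPACE-Hard at High Precision, Even with a Fixed Number of Request Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of the two-slot service scheduling problem of Burra, Singh and Kuri, in which requests are i.i.d. and service and waiting costs are quadratic. With one request size, the optimal policy has a closed form. We show that efficient solvability does not extend to every fixed number of sizes unless P = PSPACE. For each rational waiting cost coefficient $d\ge0$, there is a fixed vector of 125 arrival probabilities for which computing the optimal action to $b$ bits is PSPACE-hard. The input consists only of the 125 sizes and the pending service, in binary, and $b$, in unary. The optimal policy also has no polynomial-size circuits unless PSPACE $\subseteq$ P/poly. With one more request type, whose probability is part of the input, hardness extends to stationary policies within $2^{-b}$ of the optimal average cost. When the total arrival probability is at most $1/2$, polynomial space suffices. Under the same condition, bounded sizes allow inverse-polynomial accuracy in polynomial time, so high precision is essential to our lower bounds.

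**Keywords:** Service Scheduling, Quadratic waiting cost, Markov Decision Process, PSPACE

## 1. Introduction

A charging station or a processor with convex operating costs can save money by postponing part of a job, at some inconvenience to the job's owner. Burra, Singh and Kuri [1] study a minimal model of this trade-off. Each request must be finished within two slots, and both costs are quadratic. For identical requests they derive an explicit linear optimal policy. For $N$ request sizes they give an iterative algorithm. They report that it usually stops after a few iterations, but give no bound on its running time.

One might expect a formula, or at least a polynomial-time algorithm, for each fixed $N$. The state and the action are scalars, the data do not vary with time, and each minimization is strongly convex. We construct instances showing that no such algorithm exists unless P = PSPACE. In these instances, the amount optimally deferred reveals the truth value of a quantified Boolean formula encoded in the pending service.

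### 1.1 Related work

Burra, Singh and Kuri also treat linear waiting costs [2] and fixed waiting costs [3]. The algorithm for general sizes in [1] is adapted from [2].

In [4], the authors prove hardness results for queueing networks and restless bandits, where the state has many coordinates. In [5], the authors prove PSPACE-hardness for multistage stochastic programs whose distributions depend on earlier decisions. Two-stage stochastic linear programs are #P-hard at high precision [6], even with a single random variable [7].

The closest lower bounds that we know concern convex dynamic programs with a scalar state. Single-item inventory control is #P-hard [8], and so is finding the first optimal action of a one-dimensional convex dynamic program [9, Proposition 5.1]. Broad classes of such problems nevertheless have approximation schemes [8, 10]. Both reductions use a different distribution in each period, so the number of parameters grows with the instance. We obtain PSPACE-hardness with one distribution, one cost function, fixed probabilities and a bounded number of parameters.

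Several ingredients are borrowed. Storing clauses in digits is the usual route to subset-sum problems and their game versions [11]. Reading a convolution from the digits of a product is Kronecker substitution. NP-hardness with a bounded number of input integers appears in [12]. Ruling out succinct policies through non-uniform complexity follows [13]. Our upper bounds use standard discretized value iteration (cf. [14]). The new step is to build reusable, exact Boolean gates from the minimization in Bellman's equation.

### 1.2 Our Contribution

Fix any rational waiting cost coefficient $d\ge0$.

1. We prove that computing the optimal action to $b$ bits is PSPACE-hard with 125 request types of fixed probabilities.
2. We show that unlimited preprocessing cannot produce polynomial-size circuits for the policy, unless PSPACE $\subseteq$ P/poly.
3. With 126 types, we extend hardness to the actions of any stationary policy within $2^{-b}$ of the optimal average cost.
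4. We give a matching polynomial-space upper bound when the total arrival probability is at most $1/2$.

Table 1 places these results next to the single-size case.

*Table 1: Complexity of scheduling.*

| Request types | Task | Result |
|---|---|---|
| One | Optimal policy | Closed form [1] |
| Any number, total probability $\le1/2$ | Optimal action to $b$ bits | Polynomial space (Theorem 3.1) |
| 125, fixed probabilities | Optimal action to $b$ bits | PSPACE-hard (Theorem 5.1) |
| 126 | Action of a $2^{-b}$-optimal stationary policy | PSPACE-hard (Theorem 5.2) |

## 2. System Model

We use the model of [1, Section 4], and write $z_+=\max\{z,0\}$.

### 2.1 Service request model

Independently in each slot, a request of type $j\in\{1,\dots,N\}$ and size $\psi_j>0$ arrives with probability $p_j$. The sizes need not be sorted or distinct. Let $\Psi=\max_j\psi_j$ and $\bar p=\sum_{j\ge1}p_j<1$. An empty slot counts as type $0$, with $\psi_0=0$ and $p_0=1-\bar p$.

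Given pending service $x\in[0,\Psi]$ and a request of size $\psi$, the scheduler defers an amount $u\in[0,\psi]$ and serves $x+\psi-u$. The next slot has pending service $u$.

### 2.2 Cost model

The cost of the slot is $(x+\psi-u)^2+dx^2$. Throughout, $d\ge0$ is a fixed rational number and $\beta=2+d$.

### 2.3 Performance Criteria

The objective is the long-run average expected cost, starting from $x=0$. As in [1], the optimal policy $\pi(\psi_i,x)$ is the minimizer in Bellman's equation
$$
J(\psi_i,x)=\min_{u\in[0,\psi_i]}\Big\{(x+\psi_i-u)^2+dx^2+\sum_{j=1}^Np_jJ(\psi_j,u)+p_0(1+d)u^2\Big\}.\tag{1}
$$
The right side is a contraction of modulus $\bar p$, so (1) has a unique bounded solution.

**Problem POLICY$(d)$.** The input is a list of rational $p_j,\psi_j$ with $\bar p\le1/2$, a type $i$, a rational state $x$, and an integer $b$. Rationals are written in binary and $b$ in unary. The output is a rational number within $2^{-b}$ of $\pi(\psi_i,x)$.

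## 3. Optimal Scheduling

We first differentiate Bellman's equation. For a 1-Lipschitz function $F$ on $[0,\Psi]$, let
$$h_F(u)=\beta u+F(u).$$
This function increases with slope at least 1. Let $\pi^F(\psi,x)$ be the point of $[0,\psi]$ at which $h_F$ is closest to $x+\psi$, and define
$$(\mathcal TF)(x)=\sum_{j=1}^Np_j\big(\psi_j-\pi^F(\psi_j,x)\big).$$
All norms are supremum norms.

**Lemma 3.1.**

(a) *We have $|\pi^F(\psi,x)-\pi^{F'}(\psi,x')|\le\|F-F'\|+|x-x'|$. Hence $\mathcal T$ is a contraction of modulus $\bar p$ on the 1-Lipschitz functions.*

(b) *Its fixed point $F^*$ satisfies $\pi=\pi^{F^*}$.*

(c) *For every type $i$, the average cost of a stationary policy $\pi'$ exceeds the optimum by at least $p_0p_i\big(\pi'(\psi_i,0)-\pi(\psi_i,0)\big)^2$.*

*Proof.* See Appendix A.1. ∎

**Theorem 3.1.** *POLICY$(d)$ can be solved in polynomial space. It can also be solved in time polynomial in the input length and $2^b(1+\Psi)$.*

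*Proof.* See Appendix A.2. ∎

## 4. Hard Service Requirements

Finding an optimal action amounts to inverting $h_{F^*}$. Inverting a perturbed linear function moves each point of the perturbation horizontally, by an amount proportional to its height. One part of the perturbation can therefore push a kink in another part across a given point. We use this effect as a threshold gate.

The construction has three steps. We realize a functional equation by a scheduling instance, encode a finite network in that equation, and design a network that evaluates formulas.

### 4.1 A functional equation

For a small rational $\rho>0$, put
$$\alpha_i=\beta-i\rho,\qquad \alpha=\alpha_4,\qquad \nu=\rho^2/\alpha_3,\qquad \bar x=9/10.$$
We always assume $16\beta\rho\le1$, so $\alpha\ge7/4$. For a bounded $\frac12$-Lipschitz function $\sigma$ on $\mathbb R$, define $\tilde\sigma$ by
$$\tilde\sigma(\alpha u+\sigma(u))=\sigma(u).$$
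Consider the equation
$$
\sigma(y)=\sigma_0(y)+\alpha\sum_{e\in E}w_e\,\tilde\sigma(y+\delta_e),\tag{2}
$$
where $E$ is finite and
$$\sigma_0(y)=\sum_i\nu_i^+(y-\xi_i^+)_+-\sum_i\nu_i^-(y-\xi_i^-)_+$$
has $m$ terms in total. We call the data *admissible* if they are rational, all $w_e$ and $\nu_i^\pm$ are positive, and
$$
\sum_i\nu_i^+=\sum_i\nu_i^-=\nu,\qquad \alpha\sum_ew_e=\rho-\nu,\qquad |\delta_e|\le\tfrac1{50},\qquad \xi_i^\pm\in[-\tfrac1{50},0].
$$

**Lemma 4.1.** *There is a $\rho$, depending only on $d$, such that the following hold for all admissible data.*

(a) *Equation (2) has a unique bounded $\frac12$-Lipschitz solution $\sigma$. It is the uniform limit of the iterates of (2) started at zero.*

(b) *Suppose $\sigma$ vanishes on $[-\frac9{10},-\frac7{10}]\cup[0,\infty)$. Then one can compute in polynomial time a scheduling instance with $|E|+m+2$ types, including one for each $e\in E$, such that*
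$$
\pi(\psi_e,\bar x+y)=\bar x+\frac{y+\delta_e-\tilde\sigma(y+\delta_e)}{\alpha}\qquad\text{whenever }\bar x+y\in[0,1].\tag{3}
$$
*Its sizes lie in $[\frac1{10},2/\rho]$. Its probabilities sum to at most $\frac14$ and depend only on $d$, the $w_e$ and the $\nu_i^\pm$.*

*Proof.* See Appendix A.3. ∎

We fix this $\rho$ for the rest of the paper.

### 4.2 Shear networks

The *shear* of a bounded $\frac12$-Lipschitz function $s$ is the function $\hat s$ defined by
$$\hat s(z+s(z))=s(z).$$
It is 1-Lipschitz, and has the same range and the same zeros as $s$.

A *network* is a directed multigraph on nodes $1,\dots,G$, with cycles allowed. Each edge $e$ has a rational weight $w_e>0$ and a rational shift $a_e\ge0$. The weights entering any node sum to at most $\frac12$. Each node $g$ has a *seed* $s_{g,0}$, which is a $\frac12$-Lipschitz piecewise linear function with rational data, vanishing outside $[-1,1]$. The network evolves by
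$$
s_{g,t+1}(z)=\sum_{e:\,g'\to g}w_e\,\hat s_{g',t}(z-a_e\alpha^{-t}).\tag{4}
$$
By induction, every $s_{g,t}$ is $\frac12$-Lipschitz and bounded in absolute value by 1.

We now place all these functions, up to a time $T\ge1$, inside one solution of (2). Let $q$ be the denominator of $\alpha$, and set
$$
\Delta=1+\max_ea_e,\qquad \eta=\alpha^{-T-8},\qquad L=1000(q\alpha)^T,
$$
$$
\omega_g=\eta L^{-g},\qquad \tau=\frac{\eta L^{-G-1}}{2(T+1)\Delta},\qquad y_{g,t}(z)=-\eta\alpha^t+\omega_g+\tau\alpha^tz.
$$
The three terms of $y_{g,t}(z)$ record the time, the node and the argument. For an edge $e:g'\to g$, define
$$
\delta_e=\alpha\omega_{g'}-\omega_g-\alpha\tau a_e,\qquad\text{and let}\qquad
\sigma_0(y)=\alpha\tau\sum_g s_{g,0}\Big(\frac{y-y_{g,0}(0)}{\tau}\Big).\tag{5}
$$
Since $\delta_e$ does not depend on $t$, one request type implements the edge at every step. This is why the number of types stays bounded.

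Each slope jump of a seed gives one term of $\sigma_0$, whose coefficient is $\alpha$ times that jump.

**Lemma 4.2.** *Suppose that $\alpha\sum_ew_e=\rho-\nu$, and that the upward slope jumps of the seeds sum to less than $\nu/\alpha$. After adding to $\sigma_0$ two cancelling terms with $\xi^\pm=-\eta$, the data (5) are admissible. The solution of (2) satisfies the hypothesis of Lemma 4.1(b), and*
$$
\tilde\sigma\big(\alpha y_{g,T}(z)\big)=\tau\alpha^{T+1}\hat s_{g,T}(z)\qquad\text{for all }g\text{ and }|z|\le\Delta-1.\tag{6}
$$

*Proof.* See Appendix A.4. ∎

### 4.3 A network that evaluates formulas

Let $n\ge4$ be even, and consider formulas
$$\Phi=\exists\chi_0\,\forall\chi_1\cdots\exists\chi_{n-2}\,\forall\chi_{n-1}\ \varphi,$$
where $\varphi$ is a conjunction of clauses, each on three distinct variables. Deciding such formulas is PSPACE-complete [15]. The alternation and the clause length can be arranged by padding.

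List all $M=8\binom n3$ possible clauses as $l=1,\dots,M$, and put
$$B=\alpha^3>5,\qquad \mu=2n(M+1),\qquad \Lambda=2B^\mu,\qquad T=3(\mu+n).$$
For $j\in\{0,1\}$, let $D_j$ be the sum of $B^{2nl-i}$ over all pairs $(l,i)$ such that clause $l$ contains the literal that is false when $\chi_i=j$. The formula enters only through the number
$$
z_\Phi=\Lambda+\sum_{i=0}^{\mu-1}Y_iB^i,\qquad
Y_i=\begin{cases}3,&\text{if }i=2nl\text{ for a clause }l\text{ of }\varphi,\\4,&\text{otherwise.}\end{cases}
$$

Let $w=\nu/(900\alpha)$. The network has six *main nodes* $K_\varepsilon,U_\varepsilon,V_\varepsilon$, with $\varepsilon=\pm1$. They carry kinks, constants and truth values, respectively. Both signs are needed because weights are positive. Unless stated otherwise, an edge has weight $w$ and shift 0.

*Copying loops (46 edges).* For each main node $R$, add a cycle $R^0\to R^1\to R^2\to R^0$ on three new nodes. The step $R^0\to R^1$ consists of parallel edges with shifts $jB^{\mu-1}$. Here $j=0,\dots,4$ for $K_\pm,U_\pm$, and $j=1,\dots,4$ for $V_\pm$. Also add a *link* $R^2\to R$ with shift $\Lambda\alpha^{3\mu-1}$.

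*Kink carriers (6 edges).* Put each $K_\varepsilon$ on a directed cycle of length three, through two new nodes.

*Gates (44 edges).* For $S\in\{U,V\}$, $j\in\{0,1\}$ and $\varepsilon=\pm1$, add the following nodes and edges. "Twice" means two edges, with shifts $D_0B^{n+\mu-1}$ and $D_1B^{n+\mu-1}$.

| Node | Incoming edges (origin: weight) |
|---|---|
| comparator $(U,j,\varepsilon)$ | $K_\varepsilon$: $\frac w{1-w}$; $\ U_-$: $(2-j)w$ |
| comparator $(V,j,\varepsilon)$ | $K_\varepsilon$: $\frac w{1-w}$; $\ U_-$: $(5-j)w$; $\ V_+$: $3w$, twice |
| balancer $(U,*)$ | $U_+$: $3w$ |
| balancer $(V,*)$ | $U_+$: $9w$; $\ V_-$: $6w$, twice |
| adder $(S,\varepsilon)$ | $(S,0,\varepsilon)$, $(S,1,-\varepsilon)$, $(S,*)$: $w$ each |
| main node $S_\varepsilon$ | $(S,\varepsilon)$: $w$ |

*Idle loop (1 edge).* Add an isolated node with a loop, whose weight is chosen to make $\alpha\sum_ew_e=\rho-\nu$. This weight is positive, since the other 96 weights are each at most $9w$ and $864\alpha w<\nu\le\rho-\nu$.

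*Seeds.* Define a trapezoid $\Theta$ and slopes $c_t^\varepsilon$ by
$$
\Theta(z)=z_+-(z-\tfrac18)_+-(z-\tfrac38)_++(z-\tfrac12)_+,\qquad c_t^\varepsilon=\frac{1-w}{\varepsilon w^{-t-1}-1}.
$$
The seed of $K_\varepsilon^0$ is $c_0^\varepsilon\Theta(z)$. The seeds of $U_\varepsilon^0$ and $V_\varepsilon^0$ are $\varepsilon w\Theta(z+\frac14)$. All other seeds are zero.

The graph, its 97 weights and its seeds depend only on $d$. Only the shifts depend on $n$.

**Lemma 4.3.** *Let $A_0=w^{3\mu+1}/8$ and $A_{k+1}=w^{3(\mu+k)+5}A_k$. Then*
$$\hat s_{V_+,T}(z_\Phi)=A_n\mathbf 1\{\Phi\text{ is true}\}.$$

*Proof.* See Appendix A.5. ∎

## 5. Lower Bounds

The three lemmas combine to give the main result.

**Theorem 5.1.** *For every rational $d\ge0$, there are positive rationals $p_1,\dots,p_{125}$ with sum at most $\frac14$, and a constant $\Psi_d$, with the following properties.*

(a) *For each even $n\ge4$, one can compute, in time polynomial in $n$, rational sizes $\psi_1,\dots,\psi_{125}\in[\frac1{10},\Psi_d]$ and a rational $\gamma_n\in(0,1)$.*

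(b) *For each formula $\Phi$ on $n$ variables, one can compute in polynomial time rationals $x_\Phi,u_\Phi\in[0,1]$ such that the optimal policy of the instance in (a) satisfies*
$$\pi(\psi_1,x_\Phi)=u_\Phi-\gamma_n\mathbf 1\{\Phi\text{ is true}\}.$$

*In particular, POLICY$(d)$ is PSPACE-hard even when restricted to this one probability vector.*

*Proof.* See Appendix A.6. ∎

The sizes in Theorem 5.1 do not depend on the formula, so a single optimal policy decides all formulas on $n$ variables. This limits what can be computed offline. Strong convexity also lets us pass from errors in the action to errors in the cost.

**Theorem 5.2.** *Fix a rational $d\ge0$.*

(a) *Suppose there is a polynomial $P$ with the following property. For every instance of encoding length $\ell$ with the probabilities of Theorem 5.1, and every $b$, some Boolean circuit of size at most $P(\ell+b)$ maps each state $x\in[0,1]\cap2^{-b}\mathbb Z$ to a number within $2^{-b}$ of $\pi(\psi_1,x)$. Then PSPACE $\subseteq$ P/poly.*

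(b) *The following task is PSPACE-hard. Given an instance with 126 types, and $b$ in unary, output $\pi'(\psi_{126},0)$ for some stationary policy $\pi'$ whose average cost is within $2^{-b}$ of the optimum. Here $p_{126}$ is part of the input.*

*Proof.* See Appendix A.7. ∎

The gap $\gamma_n$ is exponentially small. By Theorem 3.1, these instances can be solved to inverse-polynomial accuracy in polynomial time. Theorem 5.1 shows that the dependence on $2^b$ in that running time cannot be replaced by a polynomial in $b$, unless P = PSPACE.

## 6. Conclusion

We determined the high-precision complexity of two-slot scheduling with quadratic costs and total arrival probability at most $1/2$. The optimal action can be computed in polynomial space (Theorem 3.1), and computing it is PSPACE-hard with 125 request types of fixed probabilities (Theorem 5.1). Corresponding obstructions hold for precomputed circuits and for stationary policies of nearly optimal cost (Theorem 5.2). We did not optimize the number 125, and the complexity for small $N\ge2$ remains open. Our lower bounds concern actions. We have not proved hardness of computing the optimal average cost itself.

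## References

[1] R. Burra, C. Singh, J. Kuri, Service scheduling for random requests with quadratic waiting costs, arXiv:2202.00870 (2022).

[2] R. Burra, C. Singh, J. Kuri, Service scheduling for random requests with deadlines and linear waiting costs, IEEE Trans. Netw. Sci. Eng. 8 (2021) 2355–2371.

[3] R. Burra, C. Singh, J. Kuri, Service scheduling for random requests with fixed waiting costs, Perform. Eval. 155–156 (2022) 102297.

[4] C. H. Papadimitriou, J. N. Tsitsiklis, The complexity of optimal queuing network control, Math. Oper. Res. 24 (1999).

[5] M. Dyer, L. Stougie, Computational complexity of stochastic programming problems, Math. Program. 106 (2006) 423–432.

[6] G. A. Hanasusanto, D. Kuhn, W. Wiesemann, A comment on "Computational complexity of stochastic programming problems", Math. Program. 159 (2016) 557–569.

[7] C. Buchheim, On the complexity of two-stage stochastic linear optimization with small second stage, arXiv:2605.25028 (2026).

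[8] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, D. Simchi-Levi, A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand, Math. Oper. Res. 34 (2009).

[9] D. Sutter, G. Nannicini, T. Sutter, S. Woerner, Quantum speedups for convex dynamic programming, arXiv:2011.11654 (2020).

[10] N. Halman, G. Nannicini, Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states, arXiv:1811.11680 (2018).

[11] J. Fearnley, M. Jurdziński, Reachability in two-clock timed automata is PSPACE-complete, Inf. Comput. 243 (2015).

[12] K. Manders, L. Adleman, NP-complete decision problems for binary quadratics, J. Comput. Syst. Sci. 16 (1978).

[13] P. Liberatore, On polynomial sized MDP succinct policies, J. Artif. Intell. Res. 21 (2004).

[14] C.-S. Chow, J. N. Tsitsiklis, An optimal one-way multigrid algorithm for discrete-time stochastic control, IEEE Trans. Autom. Control 36 (1991).

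[15] L. J. Stockmeyer, A. R. Meyer, Word problems requiring exponential time, Proc. 5th ACM STOC (1973).

## Appendix

### A.1 Proof of Lemma 3.1

(a) Suppose $u=\pi^F(\psi,x)<u'=\pi^{F'}(\psi,x')$. Since $u<\psi$ and $u'>0$, we have $h_F(u)\ge x+\psi$ and $h_{F'}(u')\le x'+\psi$. Hence
$$u'-u\le h_F(u')-h_F(u)\le\|F-F'\|+|x-x'|.$$
The other case is symmetric. The statement about $\mathcal T$ follows by summing over types.

(b) Define
$$W(u)=(1+d)u^2+2\int_0^uF^*,\qquad Q(\psi,x,u)=(x+\psi-u)^2+dx^2+W(u).$$
Then $\partial_uQ=2(h_{F^*}(u)-x-\psi)$. So $u^*=\pi^{F^*}(\psi,x)$ is the unique minimizer over $[0,\psi]$. Writing $Q^*(\psi,x)$ for the minimum, strong convexity gives
$$Q(\psi,x,u)\ge Q^*(\psi,x)+(u-u^*)^2,\qquad u\in[0,\psi].\tag{7}$$
By the envelope theorem, $\partial_xQ^*=2(1+d)x+2(\psi-u^*)$. Averaging over types and using $\mathcal TF^*=F^*$ gives $\sum_{j=0}^Np_j\partial_xQ^*(\psi_j,x)=W'(x)$. Thus, for a constant $C^*$,
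$$\sum_{j=0}^Np_jQ^*(\psi_j,x)=W(x)+C^*.\tag{8}$$
Since $Q^*(0,x)=(1+d)x^2$, the function $J=Q^*+C^*/p_0$ solves (1), with minimizer $\pi^{F^*}$.

(c) Sum (8) along a trajectory. The bounded function $W$ telescopes. So the average cost of any policy is $C^*$ plus the long-run average of $\mathbb E[Q-Q^*]$, and $C^*$ is the optimum. In each slot, with probability at least $p_0p_i$, nothing is pending and type $i$ arrives. Now apply (7). ∎

### A.2 Proof of Theorem 3.1

Let $F_k=\mathcal T^k0$, so that $\|F_k-F^*\|\le2^{-k}\Psi$. Suppose $F_k$ can be evaluated with error at most $\epsilon$. Run $r$ steps of bisection on $[0,\psi_j]$, comparing the computed value of $h_{F_k}(u)$ with $x+\psi_j$.

Since $h_{F_k}$ has slope at least 1, the point $\pi^{F_k}(\psi_j,x)$ stays within $\epsilon$ of the current interval. We thus obtain it, and hence $F_{k+1}(x)$, with error at most $\epsilon+2^{-r}\Psi$. By induction and Lemma 3.1(a), we obtain $\pi(\psi_i,x)$ with error at most
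$$(k+1)2^{-r}\Psi+2^{-k}\Psi.$$
This is at most $2^{-b}$ for suitable $k,r=O(b+\log(2+\Psi))$.

The recursion has depth $k+1$. Every recursive argument is an integer multiple of some $2^{-r}\psi_j$ and lies in $[0,\psi_j]$. Depth-first evaluation therefore uses polynomial space. Tabulating the at most $N(2^r+1)$ arguments at each depth gives the time bound. ∎

### A.3 Proof of Lemma 4.1

(a) The map $u\mapsto\alpha u+\sigma(u)$ has slope at least 1. Its inverse $u(\cdot)$ is therefore 1-Lipschitz, and changes by at most $\|\sigma-\sigma'\|$ when $\sigma$ is replaced by $\sigma'$. Since $\tilde\sigma(v)=\sigma(u(v))=v-\alpha u(v)$, the function $\tilde\sigma$ is $\frac12$-Lipschitz and $\|\tilde\sigma-\tilde\sigma'\|\le\alpha\|\sigma-\sigma'\|$.

Also, $\sigma_0$ is bounded and $\nu$-Lipschitz. So the right side of (2) is bounded and $\rho$-Lipschitz, and it is a contraction in $\sigma$ of modulus at most $\alpha\rho<1$.

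(b) Let $x_i^\pm=\bar x+\xi_i^\pm\in[0.88,0.9]$. We use the following types.

| Type | Probability | Size |
|---|---|---|
| small, one per $\nu_i^-$ | $\alpha\nu_i^-$ | $1-x_i^-$ |
| edge, one per $e$ | $\alpha^2w_e$ | $\psi_e=1+(\alpha-1)\bar x+\delta_e$ |
| medium | $\rho\alpha_3$ | $\psi_{\rm med}$ |
| large, one per $\nu_i^+$ | $p_i^+=\alpha_2\alpha_3\nu_i^+/\rho$ | $H-x_i^+$ |
| top | $\rho\alpha_1$ | $\psi_{\rm top}$ |

The small types supply the concave kinks of $\sigma_0$. The medium type has one convex kink, which the large types copy to the required places. The top type adjusts a constant. The total probability is $\rho(\alpha+\alpha_1+\alpha_2+\alpha_3)\le\frac14$.

*Choice of sizes.* Define, in this order,
$$
\begin{aligned}
E_0&=\sum_i\alpha\nu_i^-(1-x_i^-)+\sum_e\alpha^2w_e\Big(\psi_e-\bar x-\frac{\delta_e-\bar x}\alpha\Big),\\
f_0&=1-E_0-\sum_i\nu_i^+x_i^+,\qquad l_2=\beta^2+1,\qquad \psi_{\rm med}=\beta l_2+2,\\
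\kappa&=(\alpha_3-1)\psi_{\rm med}+f_0,\qquad H=\alpha_3\kappa+f_0,\qquad l_3=\beta H+1,\\
E_1&=\sum_ip_i^+\big(H-x_i^+-\kappa+x_i^+/\alpha_3\big),\\
\kappa'&=\frac{1-E_0-E_1}\rho-\kappa,\qquad \psi_{\rm top}=\frac{(1-\rho)\kappa'}{\alpha_1-1}.
\end{aligned}
$$
Let $\rho\to0$. Uniformly over admissible data, $E_0$ and $E_1$ are $O(\rho)$, and both $f_0$ and $\rho\kappa'$ are $1+O(\rho)$. The numbers $\kappa,H,l_3$ stay bounded, while $\psi_{\rm top}\to\infty$. Moreover,
$$\kappa-\psi_{\rm med}=d\psi_{\rm med}+1+O(\rho),$$
$$(H-\bar x)(1-1/\alpha_2)-\kappa=d\kappa+\tfrac1{10}(1-1/\beta)+O(\rho).$$
So for sufficiently small $\rho$, depending only on $d$,
$$
\begin{gathered}
f_0\le2,\qquad \psi_{\rm med}\le\kappa\le(H-\bar x)(1-1/\alpha_2),\\
l_3\le(\psi_{\rm top}-\rho\kappa')/\alpha_1,\qquad \psi_{\rm top}\le\kappa'\le2/\rho.
\end{gathered}\tag{9}
$$
In particular $\Psi=\psi_{\rm top}$, and all sizes lie in $[\frac1{10},2/\rho]$.

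*An invariant set.* Let $\mathcal G$ consist of the 1-Lipschitz functions on $[0,\Psi]$ that satisfy
$$
F(x)=\begin{cases}
1-4\rho x+\sigma(x-\bar x),&x\in I_1=[0,1],\\
f_0-3\rho x+\rho(x-\kappa)_+,&x\in I_2=[l_2,H],\\
\rho(\kappa'-x),&x\in I_3=[l_3,\Psi].
\end{cases}\tag{10}
$$
The prescribed values at $1,l_2,H,l_3$ are $1+O(\rho)$, and the two gaps have length at least 1. Hence, for small $\rho$, linear interpolation shows that $\mathcal G$ is nonempty. It is also closed. We show that $\mathcal T\mathcal G\subseteq\mathcal G$, which implies $F^*\in\mathcal G$.

Take $F\in\mathcal G$ and write $h=h_F$. Since $F(0)=1$, we have $h(\psi)-\psi\le\beta\psi+1$. A request of size $\psi$ is thus deferred entirely when $x\ge\beta\psi+1$, and then contributes nothing to $\mathcal TF(x)$. Small and edge types have size at most $\beta$, so they contribute nothing on $I_2\cup I_3$. Medium and large types have size at most $H$, so they contribute nothing on $I_3$.

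We now compute the action $u$ and the contribution $p_j(\psi_j-u)$ in the remaining cases.

1. *Top type, all $x$.* On $I_3$ we have $h(u)=\alpha_1u+\rho\kappa'$. The solution of $h(u)=x+\psi_{\rm top}$ is
$$u=\frac{x+\psi_{\rm top}-\rho\kappa'}{\alpha_1}=\psi_{\rm top}-\frac{\kappa'-x}{\alpha_1},$$
which lies in $I_3$ by (9). The contribution is $\rho(\kappa'-x)$.

2. *Medium type, all $x$.* On $[l_2,\kappa]$ we have $h(u)=\alpha_3u+f_0$. So $u=\psi_{\rm med}-(\kappa-x)_+/\alpha_3$, which is at least $(\psi_{\rm med}-f_0)/\alpha_3\ge l_2$. The contribution is $\rho(\kappa-x)_+$.

3. *Large types, $x\in[0,H]$.* We have $h(\kappa)=H$, and on $I_2$ the slope of $h$ changes at $\kappa$ from $\alpha_3$ to $\alpha_2$. So $u=\kappa+(x-x_i^+)/\alpha_3$ for $x\le x_i^+$, and $u=\kappa+(x-x_i^+)/\alpha_2$ otherwise. By (9), $l_2\le\kappa-1\le u\le H-x_i^+$, as required. Since $p_i^+(1/\alpha_3-1/\alpha_2)=\nu_i^+$ and $\sum_ip_i^+/\alpha_3=\rho+\nu$, the total contribution is
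$$E_1-(\rho+\nu)x+\sum_i\nu_i^+(x-x_i^+)_+.$$

4. *Small types, $x\in I_1$.* The hypothesis on $\sigma$ gives $h(u)=1+\alpha u$ on $[0,\frac15]$. So $u=(x-x_i^-)_+/\alpha\le1-x_i^-<\frac15$.

5. *Edge types, $x\in I_1$.* Here $1<\psi_e\le\alpha$, so $h(0)<x+\psi_e\le1+\alpha=h(1)$. The action is therefore the solution $u\in[0,1]$ of $h(u)=x+\psi_e$. This equation reads
$$\alpha(u-\bar x)+\sigma(u-\bar x)=x-\bar x+\delta_e,$$
so $u$ is the right side of (3) with $y=x-\bar x$.

On $I_1$, the small and edge types together contribute
$$E_0-(\rho-\nu)x-\sum_i\nu_i^-(x-x_i^-)_++\alpha\sum_ew_e\tilde\sigma(x-\bar x+\delta_e).$$
Adding cases 1–3 and using (2), we obtain on $I_1$
$$\mathcal TF(x)=(\rho\kappa'+\rho\kappa+E_0+E_1)-4\rho x+\sigma(x-\bar x).$$
The constant equals 1 by the choice of $\kappa'$. On $I_2$, cases 1–3 add up to
$$\Big(1-E_0-\sum_i\nu_i^+x_i^+\Big)-3\rho x+\rho(x-\kappa)_+,$$
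and the constant equals $f_0$. On $I_3$ only the top type contributes. Thus $\mathcal TF$ satisfies (10), and $F^*\in\mathcal G$. Case 5 and Lemma 3.1(b) give (3). ∎

### A.4 Proof of Lemma 4.2

Any request type can arrive in any state. The main point is to show that an edge has no effect at the positions assigned to nodes other than its head. Put $r_t=(T+1-t)\Delta$.

*Admissibility.* We have $0<\omega_g\le\eta/1000$ and $\tau r_0\le\eta/1000$. Hence $|\delta_e|\le2\alpha\eta/1000\le\frac1{50}$, and every kink of $\sigma_0$ lies within $2\eta/1000$ of $-\eta$, so in $[-\frac1{50},0]$. The upward and downward jumps have equal totals because the seeds have compact support. The cancelling pair raises both totals to $\nu$.

*Support.* Define
$$Z_0=\bigcup_gy_{g,0}([-1,1]),\qquad Z_{t+1}=\bigcup_e(\alpha Z_t-\delta_e),\qquad Z=\bigcup_{t\ge0}Z_t.$$
If a function $\sigma$ vanishes at $u$, then $\tilde\sigma$ vanishes at $\alpha u$. So all iterates of (2) started at zero vanish outside $Z$, and so does the solution. Its term $\tilde\sigma(y+\delta_e)$ vanishes outside $\alpha Z-\delta_e$.

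Every $y\in Z_t$ satisfies
$$|y+\eta\alpha^t|\le\alpha^t\Big(\frac{2\eta}{1000}+\frac{\max_e|\delta_e|}{\alpha-1}\Big)\le\frac{\eta\alpha^t}{100}.\tag{11}$$
These bands are pairwise disjoint. Each has the form $-\alpha^j[0.99,1.01]$ for an integer $j$, so none meets $[-\frac9{10},-\frac7{10}]\cup[0,\infty)$. This proves the hypothesis of Lemma 4.1(b).

*Separation of nodes.* Let $t\le T$ and $|z|\le r_0$. The point $y_{g,t}(z)$ lies in the $t$-th band. If it belongs to $Z$, it therefore arises from some $y_{g_0,0}(z_0)$, with $|z_0|\le1$, by a sequence of exactly $t$ edges $e_1,\dots,e_t$. These edges need not form a path.

Write $e_i:g'_{i-1}\to g_i$, and put $g'_t=g$. Expanding (5) gives
$$
\sum_{i=0}^t\alpha^{t-i}(\omega_{g_i}-\omega_{g'_i})=\tau\Big(\alpha^t(z-z_0)-\sum_{i=1}^t\alpha^{t-i+1}a_{e_i}\Big).\tag{12}
$$
The right side has absolute value at most $2\tau\alpha^Tr_0=\eta L^{-G}q^{-T}/1000$. The left side equals $\eta\sum_{j=1}^GL^{-j}P_j(\alpha)$, where each polynomial $P_j$ has degree at most $T$ and coefficients in $\{-1,0,1\}$.

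Suppose $g_t\ne g$. Then some $P_j$ is nonzero, and we take the least such $j$. By the rational root theorem $P_j(\alpha)\ne0$, so $|P_j(\alpha)|\ge q^{-T}$. Every $|P_i(\alpha)|$ is at most $3\alpha^T$. The left side of (12) thus has absolute value at least
$$\eta L^{-j}\Big(q^{-T}-\frac{3\alpha^T}{L-1}\Big)\ge\tfrac12\eta L^{-G}q^{-T},$$
a contradiction. Hence $g_t=g$.

Consequently, at $y_{g,0}(z)$ only the seed of $g$ contributes to (2). At $y_{g,t}(z)$ with $1\le t\le T$, only edges entering $g$ contribute.

*Induction.* We claim that
$$\sigma(y_{g,t}(z))=\tau\alpha^{t+1}s_{g,t}(z)\qquad(t\le T,\ |z|\le r_t).\tag{13}$$
For $t=0$ this follows from (5) and the separation just proved. If (13) holds at time $t$, then
$$\alpha y_{g,t}(z)+\sigma(y_{g,t}(z))=\alpha y_{g,t}\big(z+s_{g,t}(z)\big).$$
Since $|s_{g,t}|\le1$, this gives
$$\tilde\sigma(\alpha y_{g,t}(z))=\tau\alpha^{t+1}\hat s_{g,t}(z)\qquad(|z|\le r_t-1).\tag{14}$$
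For an edge $e:g'\to g$, definition (5) gives
$$y_{g,t+1}(z)+\delta_e=\alpha y_{g',t}(z-a_e\alpha^{-t}).$$
If $|z|\le r_{t+1}$, then $|z-a_e\alpha^{-t}|\le r_t-1$. Substituting (14) into (2) and comparing with (4) proves (13) at time $t+1$. Finally, (14) at $t=T$ is (6). ∎

### A.5 Proof of Lemma 4.3

*Step 1: digits.* Consider the numbers $\sum_{i<\mu}j_iB^i$ with digits $j_i\in\{0,\dots,4\}$. They lie in $[0,B^\mu]$. Distinct digit strings give numbers at least 1 apart, since $B^i-4(B^i-1)/(B-1)\ge1$.

For a partial assignment $\chi=(\chi_0,\dots,\chi_{r-1})$, put
$$z_\chi=z_\Phi-\sum_{i<r}B^iD_{\chi_i}.$$
The subtracted sum involves only powers $B^{2nl+s}$ with $|s|<n$. A literal of clause $l$ on the variable $\chi_i$ can contribute to this power only through the summand with index $i+s$. So each coefficient is at most 3. For a full assignment, the coefficient of $B^{2nl}$ is the number of false literals of clause $l$.

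Thus $z_\chi-\Lambda$ always has digits in $\{0,\dots,4\}$. For a full assignment, all its digits are nonzero exactly when $\chi$ satisfies $\varphi$.

Let $f(\chi)$ be the truth value of $\varphi$ for full assignments, and set $f(\chi)=1-f(\chi0)f(\chi1)$ for shorter ones. Two levels of this recursion form an OR of ANDs. Since $n$ is even, $f(\emptyset)$ is the truth value of $\Phi$.

*Step 2: shears.* The map $z\mapsto z+s(z)$ is increasing and fixes the zeros of $s$. So the shear acts separately on summands supported in disjoint intervals. Direct substitution also shows that if $s(z)=v+c(z-z')_+$ for $|z-z'|\le r$, then
$$
\hat s(z)=v+\frac c{1+c}(z-z'-v)_+\qquad\text{for }|z-z'|\le r(1-|c|)-|v|.\tag{15}
$$
The slopes $c_t^\varepsilon$ satisfy $|c_t^\varepsilon|\le w^{t+1}$, and
$$
w\,\frac{c_t^\varepsilon}{1+c_t^\varepsilon}=c_{t+1}^\varepsilon,\qquad\qquad
\frac{c}{1+c}=\varepsilon w^{t+2}\quad\text{for }c=\frac{c_{t+1}^\varepsilon}{1-w}.\tag{16}
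$$
Both identities follow by taking reciprocals. The second explains the weight $w/(1-w)$: it makes the sheared slopes for the two signs exact negatives of each other.

*Step 3: copying.* Fix a copying loop. Let $\phi_0$ be its seed and $\phi_{t+1}=w\hat\phi_t$. At time $t$, only its node $R^{t\bmod3}$ is nonzero. The step from time $3i$ to $3i+1$ applies the shifts $jB^{\mu-1-i}$.

Up to time $3\mu-1$, the resulting translates have disjoint supports by Step 1. So $s_{R^2,3\mu-1}$ is the sum of the translates of $\phi_{3\mu-1}$ by all digit strings. For $V_\pm$, only the strings with no zero digit occur.

By (15) and (16), on $|z|\le\frac1{16}$ we have $\phi_t(z)=c_t^\varepsilon z_+$ for $K_\varepsilon$, and $\phi_t(z)=\varepsilon w^{t+1}/8$ for $U_\varepsilon$ and $V_\varepsilon$. Indeed, the radius of validity starts at $\frac18$ and loses at most $w^{t+1}/8$ at step $t$.

We next check that only one use of each link matters on the zone $[\Lambda-1,\Lambda+B^\mu+1]$. At all times the loop is supported in $[-1,B^\mu+1]$, because its shifts sum to at most $4B^\mu/(B-1)$. The link carries a nonzero function only at times $t\equiv2\pmod3$, and its shift at $t=3\mu-1$ is $\Lambda$.

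- Earlier uses have shift at least $B\Lambda$. All shifts are nonnegative, so up to time $3\mu$ they affect only $z\ge B\Lambda-1$, which is to the right of the zone.
- Later uses have shift at most $\Lambda/B$. The link's own term in (4) is then supported in $z\le\Lambda/B+B^\mu+1$, which is to the left of the zone.

*Step 4: gates.* Let $t_k=3(\mu+k)$. We prove by induction on $k=0,\dots,n$ that, for $|z-z_\chi|\le A_k$,
$$
\hat s_{K_\varepsilon,t_k}(z)=\frac{c^\varepsilon_{t_k+1}}w(z-z_\chi)_+,\qquad
\hat s_{U_\varepsilon,t_k}(z)=\varepsilon A_k,\qquad
\hat s_{V_\varepsilon,t_k}(z)=\varepsilon A_kf(\chi).\tag{17}
$$
The first two identities are claimed for all $\chi$, and the third for $\chi$ of length $n-k$. Steps 1 and 3 give the case $k=0$.

Assume (17) for some $k<n$, and write $t=t_k$ and $\theta=wA_k$. The links add nothing near the points $z_\chi$, by Step 3. Three applications of (15) and (16) around the kink carrier give the first identity at time $t+3$, on a radius of at least $(1-w)^3A_k\ge A_{k+1}$.

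For $S=U$, take any $\chi$ and let $\lambda=-2$. For $S=V$, take $\chi$ of length $n-k-1$ and let
$$\lambda=3\big(f(\chi0)+f(\chi1)\big)-5\in\{-5,-2,1\}.$$
At time $t$, the doubled edges have shifts $D_jB^{n-k-1}=z_\chi-z_{\chi j}$. They therefore read exactly the values supplied by (17).

Hence, at time $t+1$ and for $|z-z_\chi|\le A_k$, the comparator $(S,j,\varepsilon)$ and the balancer $(S,*)$ hold
$$(\lambda+j)\theta+\frac{c_{t+1}^\varepsilon}{1-w}(z-z_\chi)_+\qquad\text{and}\qquad-(2\lambda+1)\theta,$$
respectively. The constants here are at most $9\theta$ in absolute value, and $w\le1/900$. By (15) and (16), their shears on $|z-z_\chi|\le\theta$ are
$$(\lambda+j)\theta+\varepsilon w^{t+2}\big(z-z_\chi-(\lambda+j)\theta\big)_+\qquad\text{and}\qquad-(2\lambda+1)\theta.$$
In the adder $(S,\varepsilon)$ the three constants cancel. At time $t+2$, on the same interval, it holds
$$\varepsilon w^{t+3}\Big[\big(z-z_\chi-\lambda\theta\big)_+-\big(z-z_\chi-(\lambda+1)\theta\big)_+\Big].$$
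The bracket equals $\theta$ throughout the interval if $\lambda\le-2$, and equals 0 throughout if $\lambda=1$. So the adder is constant there.

Two more applications of (15) show that, at time $t+3$, the shear of the main node $S_\varepsilon$ equals
$$\varepsilon w^{t+4}\theta\,\mathbf 1\{\lambda\le-2\}=\varepsilon A_{k+1}\mathbf 1\{\lambda\le-2\}$$
on a radius of at least $\theta(1-w^{t+3}-w^{t+4})\ge A_{k+1}$. The indicator is 1 for $S=U$, and is $1-f(\chi0)f(\chi1)=f(\chi)$ for $S=V$. This completes the induction.

Taking $k=n$ and $\chi=\emptyset$ proves the lemma. ∎

### A.6 Proof of Theorem 5.1

The network of Section 4.3 has 97 edges and six nonzero seeds, each with four slope jumps. The upward jumps sum to at most $12w<\nu/\alpha$. So Lemma 4.2 applies, and gives admissible data with $m=24+2$.

Lemma 4.1 then gives an instance with $97+26+2=125$ types and sizes in $[\frac1{10},\Psi_d]$, where $\Psi_d=2/\rho$. The weights and jumps depend only on $d$, and hence so do the probabilities. The sizes depend only on $d$ and $n$.

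Let type 1 correspond to any fixed edge $e$, and put
$$y_\Phi=y_{V_+,T}(z_\Phi),\qquad x_\Phi=\bar x+\alpha y_\Phi-\delta_e,\qquad u_\Phi=\bar x+y_\Phi,\qquad\gamma_n=\tau\alpha^TA_n.$$
We have $0\le z_\Phi\le3B^\mu\le\Delta-1$, since the link shift exceeds $3B^\mu$. Also $|y_\Phi|\le1.01\alpha^{-8}$, so $x_\Phi,u_\Phi\in[0,1]$. By (3), (6) and Lemma 4.3,
$$\pi(\psi_1,x_\Phi)=\bar x+y_\Phi-\frac{\tilde\sigma(\alpha y_\Phi)}\alpha=u_\Phi-\gamma_n\mathbf 1\{\Phi\text{ is true}\}.$$

The numbers $\alpha,w,G$ are constants, $\mu$ and $T$ are $O(n^4)$, and the exponent of $w$ in $A_n$ is $O(n^5)$. All the rationals above therefore have polynomial length and can be computed in polynomial time. One call to POLICY$(d)$ with $2^{-b}\le\gamma_n/4$ decides $\Phi$, and such a $b$ is polynomial in $n$. ∎

### A.7 Proof of Theorem 5.2

(a) For each $n$, take as advice the circuit for the instance of Theorem 5.1, with $b$ the least integer such that $2^{-b}\le\gamma_n/8$. Given $\Phi$, round $x_\Phi$ to a multiple of $2^{-b}$ and evaluate the circuit. By Lemma 3.1(a), the result is within $\gamma_n/4$ of $\pi(\psi_1,x_\Phi)$. This decides $\Phi$ in polynomial time with polynomial advice.

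(b) Add to the instance of Theorem 5.1 a type with
$$\psi_{126}=x_\Phi+\psi_1\le\beta+1,\qquad p_{126}=\frac{\gamma_n}{16(\beta+1)}.$$
The state space is unchanged, and the total arrival probability remains at most $\frac12$. Let $F^*$ and $F^{**}$ be the old and new fixed points. The two operators differ by at most $p_{126}(\beta+1)$, so Lemma 3.1(a) gives $\|F^{**}-F^*\|\le\gamma_n/8$.

By case 5 of Appendix A.3, the action $\pi^{F^*}(\psi_1,x_\Phi)$ solves $h_{F^*}(u)=\psi_{126}$. It therefore equals $\pi^{F^*}(\psi_{126},0)$. So the new optimal action at $(\psi_{126},0)$ is within $\gamma_n/8$ of $u_\Phi-\gamma_n\mathbf 1\{\Phi\text{ is true}\}$.

Choose $b$, polynomial in $n$, with $2^{-b}\le p_{126}\gamma_n^2/128$. By Lemma 3.1(c), any $2^{-b}$-optimal stationary policy has an action at $(\psi_{126},0)$ within a further $\gamma_n/8$. Comparing that action with $u_\Phi-\gamma_n/2$ decides $\Phi$. ∎
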